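# Critical edge probabilities for posterior graph selection in high-dimensional Bayesian DAG models with non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** DAG-Wishart priors are a standard tool for selecting a directed acyclic graph (DAG) on $p$ ordered variables from $n$ observations. Cao, Khare and Ghosh proved strong selection consistency with two safeguards: a very small prior edge probability $q$, and a bound on the size of the graph. We determine how far these can be relaxed. Consider a sparse linear DAG model with bounded spectrum, coefficients above a large multiple of $\sqrt{\log p/n}$, and i.i.d. sub-Gaussian standardized errors with law $\mu$. Let $\log p=n^{\gamma+o(1)}$ with $0<\gamma<1$, let $q=p^{-\lambda}$, and impose no size bound. We prove consistency when $\lambda$ exceeds an explicit exponent, and show that this exponent cannot be lowered if $\mu$ has finite support or satisfies Cramér's condition. The exponent is not universal. It equals $2$ for Gaussian errors and $\max\{2,1/(1-\gamma)\}$ for binary errors. For three-point laws it depends on the irrationality exponent of the ratio of the spacings. For binary errors and $2<\lambda<1/(1-\gamma)$, the posterior of the precision matrix can diverge at a polynomial rate, and the largest in-degree bound that restores consistency is asymptotic to $n\log(n/\log p)/(2\log p)$.

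## 1. Introduction

When variables outnumber observations, their dependence can be learned only under structural assumptions. If the variables are ordered, a natural assumption is that each one depends directly on few of its predecessors. The Cholesky factor of the precision matrix $\Omega$ is then sparse, and its pattern is a directed acyclic graph (DAG). The DAG-Wishart priors of Ben-David et al. [2] are conjugate for the Gaussian version of this model. Combined with a prior that includes each edge independently with probability $q$, they give every DAG an explicit posterior score.

Cao, Khare and Ghosh [4] initiated the high-dimensional theory of this posterior, allowing $p$ to grow sub-exponentially in $n$. With $d$ denoting the column sparsity of the true Cholesky factor, they take
$$\log(1/q)=d\,n(\log p/n)^{\beta},\qquad 0<\beta<1/2. \tag{1.1}$$
To show that the true graph has posterior probability tending to one, they also exclude graphs with more than $\frac18d(n/\log p)^{1-\beta}$ edges.

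Lee, Lee and Lin [10] observed that (1.1) tends to trap the posterior at very small graphs. Using an empirical prior and a fractional likelihood, they obtained consistency with a polynomial penalty $p^{-\lambda}$ per edge and signals of order $\sqrt{\log p/n}$. They kept a bound of order $n/\log p$ on the in-degree. Other graph priors and unknown orderings are treated in [5, 15]. For regression with Gaussian noise, Yang, Wainwright and Jordan [14] note that a size bound is not needed for selection consistency.

These results suggest that both safeguards in [4] are artifacts of the proof. However, that proof uses the data only through an entrywise bound on the sample covariance matrix. It therefore makes no distinction between Gaussian and other sub-Gaussian data. This matters because Gaussian scores are also applied to discrete measurements, and SNPs along a chromosome are among the examples in [4].

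In this paper we show that, in this generality, either safeguard can be dropped, but not always both. Let the standardized errors be i.i.d. sub-Gaussian with law $\mu$, let $\log p=n^{\gamma+o(1)}$ with $0<\gamma<1$, and let $q=p^{-\lambda}$. Under the spectrum, sparsity and signal conditions of Section 4, the unrestricted posterior has the following critical exponents. Above the exponent it is consistent. Below it, consistency fails even when the true graph is empty.

| Error law $\mu$ | Critical value of $\lambda$ |
|---|---|
| Gaussian, or any law satisfying Cramér's condition | $2$ |
| Binary, or any finitely supported lattice law | $\max\{2,\frac1{1-\gamma}\}$ |
| Three points, spacing ratio of irrationality exponent $\omega$ | $\max\{2,\frac1{2-2\gamma},\frac1{1-\gamma+1/\omega}\}$ |

All three rows come from one formula, which is exact for every finitely supported law. The Gaussian calibration $\lambda>2$ is valid for all sub-Gaussian laws if and only if $\gamma\le1/2$.

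The mechanism is easiest to see for random signs. There are about $p^k$ signed sums of $k$ columns of the data matrix. Each equals a prescribed vector of typical size and correct parity with probability about $k^{-n/2}$. Exact linear relations among independent variables should therefore appear at
$$k^*=\frac{n\log(n/\log p)}{2\log p}, \tag{1.2}$$
far below $n$. Such a relation multiplies the marginal likelihood by up to $n^{n/2}$, while the prior charges $q^{k^*}$. The two balance at $\lambda=1/(1-\gamma)$. We also prove that $k^*$ is the sharp in-degree bound for preventing this failure.

The closest probabilistic result is due to Ferber, Sah, Sawhney and Zhu [8]. They located the polynomial number of columns at which a random sign matrix acquires a dependent set of a given size proportional to $n$. We need sets of size $o(n)$, approximate relations for general laws, and coefficient vectors of small norm. Gaussian approximations for spurious correlations over much smaller subsets appear in [3, 7, 12]. Our upper bound borrows the Fourier–Hölder argument of Halász [9] and the splitting of a vector into large and small coordinates from Rudelson and Vershynin [11].

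The paper is organized as follows. Section 2 gives background and Section 3 specifies the model. The main results are stated in Section 4 and proved in Section 5. Section 6 treats errors that are only uncorrelated. Section 7 compares the results with earlier work.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A_{i|S}=A_{ii}-A_{iS}A_{SS}^{-1}A_{Si}$. "With high probability" means with probability tending to one. The letter $K$ denotes a positive constant that may change from line to line. It does not depend on $n$, on the constant $K_0$ of Assumption 4, or on the small parameters chosen in the proofs.

### 2.1 DAG models and the DAG-Wishart distribution

Edges of a DAG $\mathscr D$ on $\{1,\dots,p\}$ point from larger to smaller vertices. Vertex $i$ has parent set $pa_i(\mathscr D)$, of size $\nu_i(\mathscr D)$. Write $\Omega=LD^{-1}L^T$, with $L$ unit lower triangular and $D$ positive diagonal. The model for $\mathscr D$ requires $L_{ji}=0$ for all $j>i$ outside $pa_i(\mathscr D)$. On such pairs $(D,L)$, the DAG-Wishart density with scale $U$ and shapes $\alpha_i(\mathscr D)$ is proportional to
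$$\exp\{-\tfrac12\operatorname{tr}(LD^{-1}L^TU)\}\prod_iD_{ii}^{-\alpha_i(\mathscr D)/2}.$$

### 2.2 A small-ball exponent

Let $\mu$ be a sub-Gaussian law with mean $0$, variance $1$ and characteristic function $\phi$. Let $\varepsilon_1,\varepsilon_2,\dots$ be i.i.d. with law $\mu$, and let $g$ be standard normal. For even $k$, put $Z_k=k^{-1/2}\sum_{t\le k}(-1)^t\varepsilon_t$ and
$$Q(k,\delta)=E\,e^{-Z_k^2/(2\delta^2)}=E\,\big|\phi\big(g/(\delta\sqrt k)\big)\big|^k.$$
The second form follows from $e^{-y^2/2}=E\cos(gy)$. The function $Q$ is a smoothed version of $P(|Z_k|\le\delta)$, and it increases with $\delta$. For $0<\delta\le1$,
$$\delta/K\le Q(k,\delta)\le K(\delta+k^{-1/2}). \tag{2.1}$$
For the lower bound, restrict to $|g|\le\delta$ and use $|\phi(t)|^2\ge1-t^2$. The upper bound follows from the Berry–Esseen theorem.

For $0\le\gamma<1$, define
$$\rho=\rho(\mu,\gamma)=\limsup_{k\to\infty,\ k\text{ even}}\ \ \sup_{k^{-1/(2-2\gamma)}\le\delta\le k^{-1/2}}\frac{\log\delta}{\log Q(k,\delta)},\qquad \lambda^*=\max\{2,\rho\}.$$
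By (2.1), $1\le\rho\le1/(1-\gamma)$.

## 3. Model specification

The statistician uses the hierarchical model of [4]. The observations $Y_1,\dots,Y_n$ are treated as i.i.d. $N_p(0,\Omega^{-1})$. Given $\mathscr D$, the pair $(D,L)$ is DAG-Wishart with $\alpha_i(\mathscr D)=\nu_i(\mathscr D)+c$. Edges are independent with probability $q$.

Let $X$ be the $n\times p$ data matrix, with columns $X_j$. Put $\tilde U=U+X^TX$, $n'=n+c-2$ and $\bar q=q/(1-q)$. The normalizing constants in [4, (2.2) and (3.2)] give $\pi(\mathscr D\mid X)\propto\prod_iw_i(pa_i(\mathscr D))$, where
$$w_i(S)=\bar q^{\,|S|}\left(\frac{\det U_{SS}}{\det\tilde U_{SS}}\right)^{1/2}U_{i|S}^{(c-2)/2}\,R_i(S)^{-n'/2}, \tag{3.1}$$
$$R_i(S)=\tilde U_{i|S}=\min\{\|Xv\|^2+v^TUv:\ v_i=1,\ \operatorname{supp}v\subseteq S\cup\{i\}\}. \tag{3.2}$$
The parent sets are thus independent under the posterior. Given $pa_i=S$, the posterior law of $R_i(S)/D_{ii}$ is $\chi^2_{n'}$.

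The data are actually generated by
$$X=\Xi\,\Gamma,\qquad \Gamma=D_0^{1/2}L_0^{-1}, \tag{3.3}$$
where $\Xi$ has i.i.d. entries with law $\mu$ and columns $\xi_1,\dots,\xi_p$. This is the linear DAG model with precision matrix $\Omega_0=L_0D_0^{-1}L_0^T$. Let $\mathscr D_0$ be its graph, $d$ its maximal in-degree, and $s$ the smallest modulus of a nonzero off-diagonal entry of $L_0$. Standard normal $\mu$ gives the true model of [4].

## 4. DAG selection consistency: main results

We use the following assumptions.

**Assumption 1.** The law $\mu$ is fixed and sub-Gaussian, with mean $0$ and variance $1$. The eigenvalues of $\Omega_0$ lie in $[\epsilon,1/\epsilon]$ for a fixed $\epsilon>0$.

The eigenvalue condition is that of [10]. It implies that the diagonal entries $D_{0,i}$ of $D_0$ lie in $[\epsilon,1/\epsilon]$.

**Assumption 2.** $p\ge n$ and $\log\log p/\log n\to\gamma\in[0,1)$.

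Polynomial growth of $p$ falls under $\gamma=0$.

**Assumption 3.** The constant $c>2$ is fixed, and the eigenvalues of $U$ lie in a fixed interval $[u_1,u_2]\subset(0,\infty)$.

This includes the choice $U=I$, $c=10$ in the simulations of [4].

**Assumption 4.** $d\log p=o(n)$ and $s^2\ge K_0\log p/n$. Here $K_0$ is a sufficiently large constant, depending on $\lambda$ and the constants above.

This assumption is used only for the positive results.

**Assumption 5.** At least $p^{1-o(1)}$ vertices of $\mathscr D_0$ have no parents.

This assumption is used only for the negative results. It holds for the empty graph. When $p\ge n$, it also holds for every true graph admitted by the strong consistency theorem of [4], since those graphs have $o(n)$ edges.

Our first result places no restriction on the set of DAGs.

**Theorem 4.1 (Strong selection consistency).** Under Assumptions 1–4, if $q=p^{-\lambda}$ with fixed $\lambda>\lambda^*$, then $\pi(\mathscr D_0\mid X)\to1$ in probability.

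We say that *selection fails* if $\max_{\mathscr D}\pi(\mathscr D\mid X)/\pi(\mathscr D_0\mid X)\to\infty$ in probability. In that case $\pi(\mathscr D_0\mid X)\to0$, and the posterior mode is wrong with high probability. We say that the posterior *collapses* if, in addition, there is a $\chi>0$ with
$$\Pi\big(\|\Omega-\Omega_0\|\ge n^{\chi}\mid X\big)\to1\quad\text{in probability}.$$

**Theorem 4.2 (Lower bound).** Suppose Assumptions 1–3 and 5 hold with $\gamma>0$, and $q=p^{-\lambda}$ with $\lambda$ fixed.

(a) If $0<\lambda<2$, selection fails.

(b) If $\mu$ has finite support and $1\le\lambda<\rho$, the posterior collapses along a subsequence of sample sizes. If $\mu$ is also a lattice law, it collapses along the whole sequence.

The next theorem evaluates $\rho$. Write $\langle y\rangle$ for the distance from $y$ to $\mathbb Z$. The irrationality exponent $\omega\in[2,\infty]$ of an irrational $\vartheta$ is the supremum of those $w$ for which $\langle j\vartheta\rangle\le j^{1-w}$ for infinitely many integers $j\ge1$.

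**Theorem 4.3 (Values of the exponent).** Let $\mu$ be as in Assumption 1, and let $0<\gamma<1$.

(a) If $\mu$ satisfies Cramér's condition $\limsup_{|t|\to\infty}|\phi(t)|<1$, then $\rho=1$.

(b) If $\mu$ is a lattice law, then $\rho=1/(1-\gamma)$.

(c) Suppose the support of $\mu$ is an affine image of $\{0,1,\vartheta\}$, where $\vartheta$ is irrational with exponent $\omega$. Then
$$\rho=\max\Big\{1,\ \frac1{2-2\gamma},\ \frac1{1-\gamma+1/\omega}\Big\}.$$

For example, take $\log p\sim n^{0.9}$. The critical exponent is $2$ for Gaussian errors, $5$ for standardized errors on $\{0,1,\sqrt2\}$, and $10$ for standardized errors on $\{0,1,2\}$.

Our last result concerns the other safeguard. Recall $k^*$ from (1.2).

**Theorem 4.4 (Sharp size bound).** Restrict the prior to DAGs with all in-degrees at most $\bar\nu$, where $\bar\nu\ge d$. Fix $\eta_0\in(0,1)$.

(a) Suppose Assumptions 1–4 hold with $\gamma>0$. If $\bar\nu\le(1-\eta_0)k^*$ and $q=p^{-\lambda}$ with fixed $\lambda>2$, then $\pi(\mathscr D_0\mid X)\to1$ in probability.

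(b) Suppose Assumptions 1, 3 and 5 hold, $\mu$ is a finitely supported lattice law, $\log n=o(\log p)$ and $\log p=o(n)$. If $\bar\nu\ge(1+\eta_0)k^*$, which includes the unrestricted prior, then the posterior collapses whenever
$$\log p\le\log(1/q)\le(1-\eta_0)\frac{\log p\,\log n}{\log(n/\log p)}.$$

**Remark 1.** The assumptions of [4] permit $\log p\sim n/(\log n)^A$ for large fixed $A$. For binary errors in this range, Theorem 4.4(b) shows that the unrestricted posterior collapses at $q=p^{-\lambda}$ for every fixed $\lambda\ge1$. A super-polynomially small $q$ is then necessary.

**Remark 2.** The proof of Theorem 4.4(b) produces an exact relation $X_i+X_S\ell^*=0$, with $|S|<n$ and all entries of $\ell^*$ nonzero. Under the objective non-local prior of [1], studied in [4, Section 6], the marginal likelihood of this parent set is proportional to $\int\prod_j\ell_j^{2r}\,\|X_i+X_S\ell\|^{-n}d\ell$. This integral diverges at $\ell^*$. In the setting of Theorem 4.4(b), that posterior is therefore improper with high probability, whatever the value of $q$.

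## 5. Proof of Theorems 4.1–4.4

### 5.1 Posterior ratios and concentration

We use two standard facts, valid for $t\ge0$; see [13, Theorems 4.6.1 and 6.3.2].

**(F1)** For a fixed $m$-dimensional subspace $V\subseteq\mathbb R^p$, with probability at least $1-2e^{-t}$, all unit $x\in V$ satisfy
$$\big|n^{-1}\|\Xi x\|^2-1\big|\le K\big\{\sqrt{(m+t)/n}+(m+t)/n\big\}.$$

**(F2)** For a fixed matrix $G$ of rank at most $m$, with probability at least $1-2e^{-t}$, we have $\|G\xi_i\|^2\le K\|G\|^2(m+t)$.

Since $\log p=o(n)$, (F1) shows that with high probability
$$\max_j\|X_j\|^2\le Kn,\qquad \max_j\big|n^{-1}\|\xi_j\|^2-1\big|\le K\sqrt{\log p/n}. \tag{5.1}$$

**Lemma 5.1.** Suppose $\max_j\|X_j\|^2\le Kn$. For parent sets $S,T$ of vertex $i$, put $a=|T\setminus S|$ and $b=|S\setminus T|$. Then
$$K^{-1}(Kn)^{-b/2}\le\frac{w_i(S)/w_i(T)}{\bar q^{\,b-a}\{R_i(T)/R_i(S)\}^{n'/2}}\le K(Kn)^{a/2}.$$

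*Proof.* We have $U_{i|S}\in[u_1,u_2]$. Adding $j$ to $S$ multiplies $\det\tilde U_{SS}/\det U_{SS}$ by $\tilde U_{j|S}/U_{j|S}\in[1,Kn]$. Compare both $S$ and $T$ with $S\cap T$ in (3.1). ∎

### 5.2 Proof of Theorems 4.1 and 4.4(a)

For a vertex $i$, write $S_0=pa_i(\mathscr D_0)$. For a candidate parent set $S$, write
$$A=S_0\setminus S,\quad B=S\setminus S_0,\quad a=|A|,\quad b=|B|,\quad \bar S=S_0\cup B.$$
By posterior independence, it suffices to show that
$$\sum_i\sum_{S\ne S_0}w_i(S)/w_i(S_0)\to0\quad\text{in probability}. \tag{5.2}$$

Let $V_T=\{\Gamma v:\operatorname{supp}v\subseteq T\}$, and let $P_T$ project onto the column span $\Xi V_T$ of $X_T$. Put $\mathrm{RSS}(S)=\|(I-P_S)X_i\|^2$, which is at most $R_i(S)$. Note that $\|\Gamma v\|^2\ge\epsilon\|v\|^2$.

As $\Gamma$ is lower triangular, vectors in $V_{\bar S}$ are supported on $\{j>i\}$. Hence $\xi_i$ is independent of $X_{\bar S}$. Also $\Gamma L_0e_i=D_{0,i}^{1/2}e_i$, so $e_i\in V_{S_0\cup\{i\}}$ and
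$$\mathrm{RSS}(\bar S)=D_{0,i}\min_{u\in V_{\bar S}}\|\Xi(e_i+u)\|^2. \tag{5.3}$$

Sets with few false parents behave as in the Gaussian case.

**Lemma 5.2.** Under Assumptions 1–4 with $q=p^{-\lambda}$ and $\lambda>2$, there is a $\kappa>0$ such that the terms of (5.2) with $b\le b_0:=\kappa n/\log p$ have sum tending to zero in probability.

*Proof.* Choose $\eta>0$ with $\lambda-2\eta>2$. Then choose $\zeta>0$ small in terms of $\eta$, and $\kappa\le\zeta^2$ small in terms of $\zeta$. For large $n$ we have $d+1\le b_0$. By (F1) and a union bound, with high probability
$$\big|n^{-1}\|\Xi x\|^2-\|x\|^2\big|\le\zeta\|x\|^2\quad\text{for all }x\in V_T,\ |T|\le2b_0. \tag{5.4}$$

Let $H=\|(P_{\bar S}-P_{S_0})\xi_i\|^2$. Let $\mathcal W$ be the unit sphere of the orthogonal complement of $V_{S_0}$ in $V_{\bar S}$, a space of dimension $b$. Apply (F2) conditionally on the columns $j>i$, and take a union bound. With high probability, for all $i,A,B$,
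$$H\le Kb\log p,\qquad \|(P_{\bar S}-P_S)\xi_i\|^2\le K(a+b)\log p, \tag{5.5}$$
$$\sup_{x\in\mathcal W}|\xi_i^TP_{S_0}\Xi x|\le K\sqrt{b\log p}\ \sup_{x\in\mathcal W}\|P_{S_0}\Xi x\|. \tag{5.6}$$
Let $\mathcal E$ be the event that (5.1) and (5.4)–(5.6) hold.

*Step 1: an exponential moment of $H$.* Let $1\le b\le b_0$. By polarization, (5.4) gives $\|P_{S_0}\Xi x\|\le2\zeta\sqrt n$ for $x\in\mathcal W$. Hence $\|(I-P_{S_0})\Xi x\|^2\ge(1-2\zeta)n$. The multiples of these vectors $(I-P_{S_0})\Xi x$ form the range of $P_{\bar S}-P_{S_0}$.

Let $\mathcal N$ be a $\zeta$-net of $\mathcal W$ with at most $(3/\zeta)^b$ points. By (5.5) and (5.6), on $\mathcal E$,
$$\max_{x\in\mathcal N}n^{-1/2}\xi_i^T\Xi x\ge\sqrt H-K\zeta\sqrt{b\log p}.$$
For fixed $x$, the quantity $\xi_i^T\Xi x$ is a sum of $n$ i.i.d. centered variables with variance one and bounded sub-exponential norm. Bernstein's inequality gives
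$$P(n^{-1/2}\xi_i^T\Xi x>z)\le\exp\{-z^2/(2+Kz/\sqrt n)\},\qquad z\ge0.$$
Since $b\log p\le\zeta^2n$, it follows for $0\le y\le Kb\log p$ that
$$P(H>y,\ \mathcal E)\le(3/\zeta)^bp^{K\zeta b}e^{-y/2}.$$
Integrating over this range gives, for small $\zeta$ and large $n$,
$$E[e^{H/2};\mathcal E]\le p^{\eta b}. \tag{5.7}$$
This also holds for $b=0$.

*Step 2: the gain from false parents.* Work on $\mathcal E$. By (5.4), the least squares coefficients on $S_0$ have bounded norm, so $R_i(S_0)\le\mathrm{RSS}(S_0)+K$. By (5.3) and (5.4), $(1-\zeta)nD_{0,i}\le\mathrm{RSS}(\bar S)\le Kn$. Since $\mathrm{RSS}(S_0)-\mathrm{RSS}(\bar S)=D_{0,i}H$,
$$\{R_i(S_0)/\mathrm{RSS}(\bar S)\}^{n'/2}\le Kp^{K\zeta b}e^{H/2}.$$

*Step 3: the loss from missed parents.* Write $X_i=D_{0,i}^{1/2}\xi_i+Xv^0$, where $v^0=e_i-L_0e_i$ has support $S_0$. By (5.4), $\|(P_{\bar S}-P_S)Xv^0\|^2\ge n\epsilon as^2/2$. Put
$$\Delta=\mathrm{RSS}(S)-\mathrm{RSS}(\bar S)=\|(P_{\bar S}-P_S)X_i\|^2.$$
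Then (5.5) gives $n\epsilon as^2/2\le2\Delta+K(a+b)\log p$, and therefore
$$\Delta\ge\zeta\Delta\ge\zeta\{\epsilon K_0a/4-K(a+b)\}\log p.$$
The positive part of the right side is $o(n)$. For $K_0$ large, we obtain
$$\{\mathrm{RSS}(\bar S)/\mathrm{RSS}(S)\}^{n'/2}\le p^{K\zeta b-(\lambda+4)a}.$$

By Steps 2 and 3 and Lemma 5.1, on $\mathcal E$ every $S\neq S_0$ with $b\le b_0$ satisfies
$$w_i(S)/w_i(S_0)\le p^{-3a-(\lambda-\eta)b}e^{H/2}.$$
By (5.7), the expectation of the sum on $\mathcal E$ is at most
$$p\{(1+p^{-3})^p(1+p^{-(\lambda-2\eta)})^p-1\}\to0.\qquad∎$$

For larger sets the error law matters. Put
$$\underline\delta=\sqrt{u_1\epsilon/n},\qquad \delta_*=\sqrt{\log p/n},\qquad \Phi(\delta)=\min\{\delta^{1/\rho},\ \max(\delta,\delta_*)\}.$$
The function $\Phi$ is nondecreasing. It satisfies $\Phi(C\delta)\le C\Phi(\delta)$ for $C\ge1$, and $\Phi(\delta)\ge\delta$ for $\delta\le1$.

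**Lemma 5.3.** Suppose Assumptions 1 and 2 hold, and fix $\tau\in(0,1/8)$. There are an event $\mathcal F$ of high probability and a constant $K_\tau$ with the following property for large $n$. For every $i$, every fixed subspace $V\perp e_i$ of dimension $m-1<n$, and every $\delta\in[\underline\delta,1]$,
$$P\Big(\min_{u\in V}\|\Xi(e_i+u)\|\le\delta\sqrt n,\ \mathcal F\Big)\le K_\tau^m\,e^{8\tau n}\,\delta^{-(1+\tau)m}\,\Phi(\delta)^{(1-2\tau)n}.$$

*Proof.* Let $\delta_0$ be a small constant depending on $\tau$. Put $t=\min(\delta,\delta_0)$ and $\ell=\lceil n/(\log p\log n)\rceil=n^{1-\gamma+o(1)}$.

*Step 1: the event.* Let $\mathcal F$ be the event that
$$n^{-1}\sum_{r\le n}\min\{(\Xi x)_r^2,M\}\ge\|x\|^2-\tau\delta_0^2 \tag{5.8}$$
for every $x$ with $\|x\|\le1$ and at most $\ell+1$ nonzero entries. The variables $(\Xi x)_r$ are uniformly sub-Gaussian. We can therefore choose the constant $M$ so that truncation lowers their second moments by at most $\tau\delta_0^2/3$.

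For fixed $x$, Hoeffding's inequality shows that a further deviation of $\tau\delta_0^2/3$ has probability exponentially small in $n$. Taking a $1/n$-net on each support requires $e^{o(n)}$ points in all. By (F1), with high probability $\|\Xi x\|\le2\sqrt n\|x\|$ on all these supports, and then the left side of (5.8) is $4\sqrt M$-Lipschitz on each. Thus $\mathcal F$ has high probability.

*Step 2: reduction to one vector.* Suppose the minimum in the lemma is at most $\delta\sqrt n$. Normalizing the minimizer gives a unit $x\in V'=V\oplus\mathbb Re_i$ with $\|\Xi x\|\le\delta x_i\sqrt n$. Either $\delta x_i\le t$ or $\delta x_i>\delta_0$.

By (F1), the norm of $\Xi$ on $V'$ is at most $K\sqrt{n\log(1/t)}$, except with probability $2t^n$. Take a net of the unit sphere of $V'$ with mesh $\tau t/(K\sqrt{\log(1/t)})$. It has at most $K_\tau^m\delta^{-(1+\tau)m}$ points. Outside the exceptional event, some net point $x$ satisfies one of
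$$\text{(I)}\quad\|\Xi x\|\le2t\sqrt n;\qquad\qquad\text{(II)}\quad\delta x_i\ge\delta_0/2\ \text{ and }\ \|\Xi x\|\le(1+4\tau)\delta x_i\sqrt n.$$

Fix a unit $x$. Write $x=x'+x''$, where $x'$ keeps coordinate $i$ and the $\ell$ coordinates largest in modulus. Then $\|x''\|_\infty\le\ell^{-1/2}$. Put $\sigma_1=\|x'\|$, $\sigma=\|x''\|$, $y=\Xi x'$ and $z=\Xi x''$. The vector $z$ has i.i.d. entries and is independent of $y$. We condition on a value of $y$ for which (5.8) holds at $x'$.

*Step 3: event (II).* Put $h=\delta\sigma_1\in[\delta_0/2,1]$ and $v^2=h^2+\sigma^2$. The function $e^{-(y_r+\cdot)^2/2h^2}$ has third derivative bounded by $K\delta_0^{-3}$. Lindeberg's replacement argument therefore gives
$$Ee^{-(y_r+z_r)^2/2h^2}\le\frac hv e^{-y_r^2/2v^2}+K\delta_0^{-3}\ell^{-1/2}\le(1+o(1))\frac hv e^{-\min(y_r^2,M)/2v^2}.$$
The last step holds because its right side is bounded away from zero. Since $x_i\le\sigma_1$, Markov's inequality and (5.8) bound the conditional probability of (II) by
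$$\Big\{(1+o(1))\,e^{(1+4\tau)^2/2+2\tau}\ \frac hv\,e^{-\sigma_1^2/2v^2}\Big\}^n\le e^{8\tau n}\delta^n.$$
Here we used $\sup_{v>0}v^{-1}e^{-\sigma_1^2/2v^2}=e^{-1/2}/\sigma_1$.

*Step 4: event (I).* Suppose first that $\sigma^2\le1/(K_1\log(1/t))$, with $K_1$ a large constant. Then $\|y\|^2\ge n/2$, so (I) forces $\|z\|\ge\sqrt n/2$. By (F1), this has probability at most $2t^n$.

Now suppose $\sigma^2>1/(K_1\log(1/t))$. For $x_j''\ne0$, put $m_j=\sigma^2/(x_j'')^2$, so that $\sum_j1/m_j=1$. Let $k_j$ be the largest even integer not exceeding $m_j$. Then $k_j\ge m_j/4\ge n^{1-\gamma-o(1)}$. By Hölder's inequality,
$$Ee^{-(y_r+z_r)^2/2t^2}\le E\prod_j|\phi(gx_j''/t)|\le\prod_j\big(E|\phi(gx_j''/t)|^{m_j}\big)^{1/m_j}\le\max_jQ(k_j,2t/\sigma).$$

We claim that, uniformly over even $k\ge n^{1-\gamma-o(1)}$ and $u\ge\underline\delta$,
$$Q(k,u)\le K\Phi(u)^{1-\tau}. \tag{5.9}$$
We may assume $u\le1$. The bound by $K\max(u,\delta_*)^{1-\tau}$ follows from (2.1). So does the bound by $Ku^{(1-\tau)/\rho}$ when $u\ge k^{-1/2}$. For $u<k^{-1/2}$, put $u'=\max(u,k^{-1/(2-2\gamma)})$. Then $u'\le u^{1-o(1)}$, because $u\ge\underline\delta$. The definition of $\rho$ gives $Q(k,u)\le Q(k,u')\le(u')^{1/\rho-o(1)}$. This proves (5.9).

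By Markov's inequality, the conditional probability of (I) is at most
$$\big\{K\sqrt{\log(1/t)}\,\Phi(t)^{1-\tau}\big\}^n\le\Phi(t)^{(1-2\tau)n}.$$
The inequality holds for small $\delta_0$, since $\Phi(t)\le t^{1/\rho}$. Sum over the net, use $t\le\delta\le\Phi(\delta)$, and enlarge $K_\tau$. ∎

*Proof of Theorem 4.1.* Take $\kappa$ from Lemma 5.2 and fix $\theta\in(1/\lambda,1/\lambda^*)$. Choose $\eta>0$ with $\lambda-2\eta>2$ and $\theta(\lambda-\eta)>1+2\eta$. Then choose $\tau\le\eta\kappa/16$ with $\theta<1/\lambda^*-4\tau$.

Define $\delta_{i,B}^2=R_i(\bar S)/(nD_{0,i})$. Since $R_i\ge u_1$, we have $\delta_{i,B}\ge\underline\delta$. On (5.1), taking $v=L_0e_i$ in (3.2) gives $R_i(S_0)\le(1+o(1))nD_{0,i}$. Also $R_i(S)\ge R_i(\bar S)$ and $d\log p=o(n)$. For $b>b_0$, Lemma 5.1 therefore gives
$$\sum_{A\subseteq S_0}\frac{w_i(S)}{w_i(S_0)}\le e^{o(n)}\bar q^{\,b}\,\delta_{i,B}^{-n}\le p^{-(\lambda-\eta)b}\delta_{i,B}^{-n}. \tag{5.10}$$

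Put $b_1=n\log n/(2\log p)\le n/2$. If $b>b_1$, then $\delta_{i,B}^{-n}\le(Kn)^{n/2}\le p^{(1+\eta)b}$. These terms contribute at most $p\sum_{b>b_1}p^{-(\lambda-2-2\eta)b}\to0$.

For $b_0<b\le b_1$, use (5.3) and Lemma 5.3 with $V=V_{\bar S}$. Here $m\le d+b+1\le2b$, so $K_\tau^me^{8\tau n}\le p^{\eta b}$. If $\gamma>0$, then $m/n\to0$. If $\gamma=0$, then $\rho=1$ and $m/n\le1/2+o(1)$. In both cases
$$(1-2\tau)/\rho-(1+\tau)m/n\ge1/\lambda^*-3\tau\ge\theta+\tau.$$
Consequently,
$$P(\delta_{i,B}^{-n}\ge y,\ \mathcal F)\le p^{\eta b}y^{-\theta-\tau},\qquad y\ge1, \tag{5.11}$$
and so $E[\delta_{i,B}^{-n\theta};\mathcal F]\le2p^{\eta b}/\tau$. Since $y\mapsto y^\theta$ is subadditive,
$$E\Big[\Big(\sum_i\sum_{b_0<|B|\le b_1}p^{-(\lambda-\eta)|B|}\delta_{i,B}^{-n}\Big)^\theta;\mathcal F\Big]\le\frac{2p}\tau\sum_{b>b_0}p^{-\eta b}\to0.$$
Together with Lemma 5.2, this proves (5.2). ∎

*Proof of Theorem 4.4(a).* Choose the constants as above, with $2$ in place of $\lambda^*$. Require also that $(1+\eta)(1-\eta_0)<1-3\tau$. We have $m=o(n)$, and $\Phi(\delta)=\delta$ on $[\delta_*,1]$. For $b_0<b\le\bar\nu$, Lemma 5.3 gives
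$$P(\delta_{i,B}\le\delta,\ \mathcal F)\le p^{\eta b}\delta^{(1-3\tau)n},\qquad\delta_*\le\delta\le1.$$
Since $\delta_*^n=p^{-k^*}$, a union bound shows that with high probability $\delta_{i,B}>\delta_*$ for all these pairs $(i,B)$. Add this event to $\mathcal F$. Then (5.11) holds for every $y\ge1$, and the proof ends as before. ∎

### 5.3 Proof of Theorems 4.2 and 4.4(b)

The main step is to find an accurate linear relation among independent columns. Its coefficient vector must have small norm, because of the term $v^TUv$ in (3.2). For $h\in(0,1]$, write $f_k=E|\phi(g/h)|^k$. This is nonincreasing in $k$, and equals $Q(k,h/\sqrt k)$ for even $k$.

**Lemma 5.4.** Let $\mu$ have finite support, and fix $\eta>0$. Let $k\to\infty$ be even, let $h=h_n\in(0,1]$, and put $\Lambda=\log(1/f_k)$. Suppose that
$$\Lambda\asymp\log k,\qquad\log k=o(\log p),\qquad k\log p\ge(1+\eta)n\Lambda.$$
Let $I$ be a fixed set of $p^{1-o(1)}$ indices, and let $i=\min I$. With high probability there is a vector $x$ supported on $k+2$ indices of $I$, with $x_i=1$, such that
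$$\|x\|^2\le K\Lambda^4,\qquad\|\Xi x\|^2\le Knh^2\Lambda^5/k.$$

*Proof.* Put $m=\lceil\sqrt k/\Lambda^2\rceil$ and $l=\lceil k/\Lambda^2\rceil$. Then $m^2=o(l)$ and $l\Lambda/k\to0$. Fix another index $i'\in I$, and condition on $z=m(\xi_i-\xi_{i'})$. Choose disjoint sets $I_1,\dots,I_k\subset I\setminus\{i,i'\}$ of common size $N=p^{1-o(1)}$. Define
$$W=\sum_{j_1\in I_1,\dots,j_k\in I_k}\exp\Big\{-\frac1{2h^2}\Big\|z-\sum_{t\le k}(-1)^t\xi_{j_t}\Big\|^2\Big\}.$$
We apply the second moment method to $W$.

Each summand factorizes over the $n$ rows. Let $y$ be a possible entry of $z$, so that $y=m(a-a')$ for atoms $a,a'$ of $\mu$. For $J\subseteq\{1,\dots,k\}$, put
$$F=\exp\Big\{-\frac{(y-\sum_t(-1)^t\varepsilon_t)^2}{2h^2}\Big\},\qquad F_J=E[F\mid\varepsilon_t,\ t\in J],\qquad r_J(y)=\frac{EF_J^2}{(EF)^2}.$$
At most $N^{2k-|J|}$ ordered pairs of index tuples agree exactly on $J$. Hence
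$$\frac{EW^2}{(EW)^2}\le\sum_JN^{-|J|}\big\{\max_yr_J(y)\big\}^n. \tag{5.12}$$

*Step 1: the mean.* We have $EF=E[\cos(gy/h)|\phi(g/h)|^k]$ and
$$1-|\phi(u)|^2=\sum_{a,a'}\mu(a)\mu(a')\{1-\cos(u(a-a'))\}.$$
The support is finite, and $1-\cos(mu)\le m^2(1-\cos u)$. Thus
$$1-\cos(uy)\le Km^2(1-|\phi(u)|^2)\le Km^2\log(1/|\phi(u)|).$$
By concavity of $u\log(1/u)$, we have $E[|\phi(g/h)|^k\log|\phi(g/h)|^{-k}]\le f_k\Lambda$. Therefore
$$EF\ge f_k(1-Km^2\Lambda/k)\ge f_k/2. \tag{5.13}$$

*Step 2: large overlaps.* The Fourier representation and Jensen's inequality give $0\le F_J\le f_{k-|J|}\le f_k^{1-|J|/k}$. With (5.13),
$$r_J\le f_k^{1-|J|/k}/EF\le\exp\{(|J|+Km^2)\Lambda/k\}.$$
For $|J|\ge l$, it follows uniformly that
$$r_J\le\exp\{(1+o(1))|J|\Lambda/k\}. \tag{5.14}$$

*Step 3: small overlaps.* Let $1\le|J|<l$ and $C=\lceil l/|J|\rceil$, so that $l\le C|J|\le2l\le k/2$. Choose disjoint sets $J_1,\dots,J_C$, each with the same numbers of odd and even indices as $J$. Let $J^*$ be their union. By symmetry, each has the same value of $r$ as $J$.

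The variables $F_{J_1}-EF,\dots,F_{J_C}-EF$ are projections of $F_{J^*}-EF$ onto mutually orthogonal subspaces, as in the variance decomposition of [6]. Bessel's inequality and (5.14) give
$$C(r_J-1)\le r_{J^*}-1\le(1+o(1))\,C|J|\Lambda/k,$$
where the last step uses $l\Lambda/k\to0$. Since $r_\emptyset=1$, (5.14) holds for every $J$.

*Step 4: conclusion.* By (5.12),
$$\frac{EW^2}{(EW)^2}\le\big(1+N^{-1}e^{(1+o(1))n\Lambda/k}\big)^k\le\big(1+p^{-\eta/(1+\eta)+o(1)}\big)^k\to1,$$
uniformly in $z$. So with high probability $W\ge\frac12N^k(f_k/2)^n$. Some tuple then satisfies
$$\Big\|z-\sum_t(-1)^t\xi_{j_t}\Big\|^2\le Knh^2\Lambda. \tag{5.15}$$
Take $x=e_i-e_{i'}-m^{-1}\sum_t(-1)^te_{j_t}$, and use $k/m^2\le\Lambda^4$. ∎

Apply the lemma to the set $I$ of parentless vertices, for which $X_j=D_{0,j}^{1/2}\xi_j$. Put $S=\operatorname{supp}x\setminus\{i\}$, and use $v_j=x_j(D_{0,i}/D_{0,j})^{1/2}$ in (3.2). This gives $R_i(S)\le K\Lambda^5(1+nh^2/k)$, while $R_i(\emptyset)\ge n/K$. By Lemma 5.1, with high probability
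$$\log\frac{w_i(S)}{w_i(\emptyset)}\ge\frac n2\log\min\Big(n,\frac k{h^2}\Big)-Kn\log\Lambda-(k+1)\log\frac{K\sqrt n}q. \tag{5.16}$$

**Lemma 5.5.** Let $q\le1/p$, let $i$ be parentless in $\mathscr D_0$, and fix $\chi>0$. Suppose that, with high probability, some parent set $S$ allowed by the prior has $w_i(S)/w_i(\emptyset)\ge n^{2\chi n}$. Then the posterior collapses.

*Proof.* Replacing the parent set of $i$ in $\mathscr D_0$ by $S$ shows that selection fails. By Lemma 5.1, on (5.1) the sum of $w_i(T)/w_i(\emptyset)$ over all $T$ with $R_i(T)\ge n^{1-2\chi}$ is at most
$$K(1+\bar q)^p(Kn^{2\chi})^{n'/2}=n^{(\chi+o(1))n}.$$
The posterior therefore concentrates on parent sets with $R_i<n^{1-2\chi}$. Since $R_i/D_{ii}$ is chi-squared with $n'$ degrees of freedom, $\Omega_{ii}\ge1/D_{ii}\ge n^{2\chi}/2$ with posterior probability tending to one. Finally, $\|\Omega_0\|\le1/\epsilon$. ∎

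*Proof of Theorem 4.4(b).* For a lattice law, $\sqrt kZ_k$ is the difference of two independent copies of a sum of $k/2$ errors. By Chebyshev's inequality, such a sum lies in a set of $K\sqrt k$ points with probability at least $1/2$. The Cauchy–Schwarz inequality then gives
$$Q(k,\delta)\ge P(Z_k=0)\ge1/(K\sqrt k). \tag{5.17}$$
With (2.1), this shows that $\Lambda=\frac12\log k+O(1)$ for every $h\le1$.

Take $h=1/n$ and an even $k\sim(1+\eta_0/2)k^*$. Then $k+1\le\bar\nu$ and $n\Lambda\sim k^*\log p$, so Lemma 5.4 applies. Since $\log n=o(\log(1/q))$, the right side of (5.16) is at least
$$\{1-(1+\eta_0/2)(1-\eta_0)-o(1)\}\,\tfrac n2\log n.$$
Lemma 5.5 completes the proof. ∎

With these choices, the vector in (5.15) has entries in a fixed discrete subgroup of $\mathbb R$, and its norm tends to zero. It therefore vanishes for large $n$, as claimed in Remark 2.

*Proof of Theorem 4.2(b).* The lattice case follows from Theorem 4.4(b), because $\log n/\log(n/\log p)\to1/(1-\gamma)\ge\rho$.

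In general, fix $\rho'\in(\lambda,\rho)$ and $\eta>0$ with $(1+\eta)\lambda/\rho'<1-\eta$. By the definition of $\rho$, there are even $k_0\to\infty$ and $\delta\in[k_0^{-1/(2-2\gamma)},k_0^{-1/2}]$ with $Q(k_0,\delta)\ge\delta^{1/\rho'}$. Consider the sample sizes $n=\lfloor k_0^{(1-\eta)/(1-\gamma)}\rfloor$. Put $h=\delta\sqrt{k_0}$, and let $k$ be the smallest even integer with
$$k\log p\ge(1+\eta)\,n\log(1/\delta)/\rho'.$$
Then $k=k_0^{1-\eta+o(1)}\le k_0$, so $f_k\ge f_{k_0}\ge\delta^{1/\rho'}$. Together with (2.1), this verifies the hypotheses of Lemma 5.4.

The range of $\delta$ gives $\min(n,k/h^2)\ge\delta^{-2(1-\eta)+o(1)}$. Hence the right side of (5.16) is at least
$$\{1-\eta-(1+\eta)\lambda/\rho'-o(1)\}\,n\log(1/\delta).$$
As $\log(1/\delta)\asymp\log n$, Lemma 5.5 applies. ∎

*Proof of Theorem 4.2(a).* Fix $a\in(2\lambda,4)$. We first show that, with high probability, two parentless vertices $i<j$ satisfy
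$$\xi_i^T\xi_j\ge\sqrt{an\log p}. \tag{5.18}$$
This is the familiar lower bound for the largest sample correlation [3, 12]; we include a short argument.

We have $\log Ee^{t\varepsilon_1}\le K_2t^2$ for all $t$ and some constant $K_2$, and $\log Ee^{t\varepsilon_1}\sim t^2/2$ as $t\to0$. Let
$$G=\Big\{z\in\mathbb R^n:\sum_rz_r^2\big(1+2K_21\{|z_r|>M\}\big)\le5n/4\Big\}.$$
For a large constant $M$, Bernstein's inequality gives $P(\xi_i\notin G)\le e^{-n/K}$. Let $A_{ij}$ be the event that $\xi_i,\xi_j\in G$ and (5.18) holds. Since $\log p=o(n)$, the moderate deviation principle for i.i.d. sub-exponential sums gives $P(A_{ij})=p^{-a/2+o(1)}$. Chernoff's bound with $t=\sqrt{a\log p/n}$ gives $P(A_{ij}\mid\xi_i)\le p^{-3a/8+o(1)}$.

Let $Z$ count the events $A_{ij}$ among the $p^{1-o(1)}$ parentless vertices. Disjoint pairs are independent, so
$$\operatorname{Var}Z/(EZ)^2\le p^{a/2-2+o(1)}+p^{a/8-1+o(1)}\to0.$$
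This proves the existence of a pair satisfying (5.18).

For such a pair, (5.1) gives $R_i(\{j\})\le D_{0,i}\{\|\xi_i\|^2-(a-o(1))\log p\}$, while $R_i(\emptyset)\ge D_{0,i}\|\xi_i\|^2$. Since $n=p^{o(1)}$, Lemma 5.1 gives $w_i(\{j\})/w_i(\emptyset)\ge p^{a/2-\lambda-o(1)}\to\infty$. ∎

### 5.4 Proof of Theorem 4.3

(a) Cramér's condition implies $|\phi(t)|\le\exp\{-\min(t^2,1)/K\}$. Thus $Q(k,\delta)\le K\delta+e^{-k/K}$, and $\rho=1$.

(b) Use (5.17) at $\delta=k^{-1/(2-2\gamma)}$.

(c) Let the support be $\{a,a+b,a+b\vartheta\}$. If $j$ is the integer nearest to $t$, then
$$1-|\phi(2\pi t/b)|^2\asymp\langle t\rangle^2+\langle t\vartheta\rangle^2\asymp(t-j)^2+\langle j\vartheta\rangle^2.$$
Let $\delta$ lie in the range defining $\rho$. In the Fourier formula for $Q$, the variable $t$ is centered normal with standard deviation of order $T=1/(\delta\sqrt k)\ge1$. Put
$$N(T,u)=\#\{j\in\mathbb Z:|j|\le T,\ \langle j\vartheta\rangle\le u\}.$$
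Then, for large $k$,
$$K^{-1}\delta\,N(T,k^{-1/2})\le Q(k,\delta)\le K\delta\log k\ N(2T\log k,\ k^{-1/2}\log k). \tag{5.19}$$
For the lower bound, integrate over $|t-j|\le k^{-1/2}$ for each counted $j$. For the upper bound, discard the region where $|t|>T\log k$ or $(t-j)^2+\langle j\vartheta\rangle^2>(\log k)^2/k$. Its contribution is smaller than every power of $1/k$.

For $u<1/2$, the number $N(T,u)$ counts the points of the unimodular lattice $\{(j,j\vartheta-j'):j,j'\in\mathbb Z\}$ in $[-T,T]\times[-u,u]$. If these points are not collinear, Pick's theorem gives $N\le KTu$. Otherwise they are multiples of one lattice point, and
$$N\le1+2\min\{T/j_0,\ u/\langle j_0\vartheta\rangle\}$$
for some $j_0\ge1$. For fixed $w>\omega$, we have $\langle j_0\vartheta\rangle\ge j_0^{1-w}/K_w$. A weighted geometric mean bounds the minimum by $K_wT^{1-1/w}u^{1/w}$. If $\omega=\infty$, bound it by $T$ and read $1/w=0$. Thus (5.19) yields
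$$Q(k,\delta)\le k^{o(1)}\big(\delta+k^{-1}+k^{-1/2}\delta^{1/w}\big).$$
Letting $w\downarrow\omega$ proves the upper bound on $\rho$.

For the lower bound, take $\delta=k^{-1/(2-2\gamma)}$. The pigeonhole principle gives $N(T,u)\ge Tu/2$. Hence $Q\ge1/(Kk)$, and $\rho\ge1/(2-2\gamma)$.

Next fix $1<w<\omega$. There are arbitrarily large $j_0$ with $\langle j_0\vartheta\rangle\le j_0^{1-w}$. For each, choose an even $k$ with $\delta\asymp j_0^{-w}$. Counting multiples of $j_0$ gives $N(T,k^{-1/2})\ge j_0^{w-1}k^{-1/2}/K$. Hence $Q\ge k^{-1/2}\delta^{1/w}/K$, and $\rho\ge1/(1-\gamma+1/w)$. Let $w\uparrow\omega$. ∎

## 6. Results for uncorrelated errors

Independence of the errors cannot be weakened to zero correlation in Theorem 4.1, even for polynomial $p$. The same construction shows how far (1.1) can be improved using entrywise concentration alone. In both examples the covariance matrix is the identity, so $\mathscr D_0$ is empty.

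**Proposition 6.1.** Let $p=n^2$, and suppose Assumption 3 holds.

(a) There are i.i.d. observations whose coordinates are pairwise independent fair signs, such that selection fails at $q=p^{-\lambda}$ for every fixed $\lambda>0$.

(b) There are i.i.d. centered observations with identity covariance, satisfying
$$\max_{i,j}|(X^TX/n-I)_{ij}|\le K\sqrt{\log p/n}$$
with high probability, such that selection fails whenever $\log(1/q)\le\frac15\sqrt{n\log p}\,\log n$.

*Proof.* Define a block of even size $k$ as follows. With probability $\varpi$, all its coordinates equal a common fair sign times $(k\varpi)^{-1/2}$. Otherwise it is a uniformly chosen sign vector with sum zero, multiplied by $\{(1-1/k)/(1-\varpi)\}^{1/2}$. The variances are one, and the covariances are $1/k-(1-1/k)/(k-1)=0$. Different blocks are independent, and coordinates outside the blocks are independent fair signs.

Suppose a block has sum zero in all $n$ observations. Let $i$ be its smallest index and $S$ the rest. Taking $v$ in (3.2) to be the indicator of the block gives $R_i(S)\le u_2k$. If all $\|X_j\|^2$ are of order $n$, Lemma 5.1 gives
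$$\log\frac{w_i(S)}{w_i(\emptyset)}\ge\frac n2\log\frac n{Kk}-k\log\frac{K\sqrt n}q. \tag{6.1}$$

(a) Take $n$ blocks with $k\sim2n/\log n$ and $\varpi=1/k$. All coordinates are uncorrelated fair signs, hence pairwise independent. Each block has sum zero throughout with probability $(1-1/k)^n=n^{-1/2+o(1)}$. With high probability some block does. The right side of (6.1) is then $\frac n2\log\log n-O(n)$.

(b) Take one block with $k\sim\sqrt{n/\log p}$ and $\varpi=n^{-2}$. With high probability it has sum zero throughout. Conditionally on this event, the observations are i.i.d. with bounded coordinates, and their covariance differs entrywise from $I$ by $O(1/k)$. Hoeffding's inequality gives the entrywise bound. The right side of (6.1) is at least $(\frac14-\frac15-o(1))\,n\log n$. ∎

## 7. Discussion: Comparison with existing results

### 7.1 Comparison: edge probability and graph size

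The choice (1.1) approaches $\log(1/q)\approx\sqrt{n\log p}$ as $\beta\uparrow1/2$. By Proposition 6.1(b), no argument for the unrestricted posterior that rests only on entrywise concentration can reach $\beta\ge1/2$.

With independent errors, Theorem 4.1 lowers $\log(1/q)$ to $\lambda\log p$ and removes the edge bound. It also weakens the sparsity and signal conditions of [4]. Compared with [10], it has the same order of signal strength, while using the ordinary posterior, no size bound and non-Gaussian errors. On the other hand, we keep $\epsilon$ fixed, whereas [4] lets it decrease slowly. We also require $d\log p=o(n)$, whereas [10] allows a small constant multiple of $n$.

Theorem 4.4 shows that size bounds have a real role. For DAG-Wishart priors with $0<\gamma<1$, a bound of order $n/\log p$ can be enlarged by a factor of order $\log n$. For binary errors and $2<\lambda<1/(1-\gamma)$, it cannot be enlarged beyond $(1+o(1))k^*$.

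### 7.2 Scope

We do not treat the boundary $\lambda=\lambda^*$, and we do not claim that the exponent $2$ is sharp when $\gamma=0$. For $0<\gamma\le1/2$, the critical exponent is $2$ for every sub-Gaussian law. For $\gamma>1/2$ and laws of infinite support that violate Cramér's condition, we show only that it lies between $2$ and $\lambda^*$.

With independent errors, the exponent departs from its Gaussian value only in very high dimension. For polynomial $p$, Theorem 4.1 is a robustness guarantee. Finally, the lower bounds concern the exact posterior. Lemma 5.4 is an existence statement, and we do not know whether a local search such as the one in [4, Section 8] would find the parent sets that dominate it.
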